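# A short proof of the error approximation for modified linear discriminant analysis in high-dimensional normal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyodo, Yamada, Himeno and Seo [3] approximated the expected probability of misclassification (EPMC) of modified linear discriminant analysis (MLDA) for two normal populations with a common covariance matrix. We give a short proof of their theorem by comparing MLDA directly with the Euclidean distance rule. The only moment formulas needed are the mean and variance of a normal quadratic form. The proof assumes that the two sample sizes are of the same order $n$, that $n\to\infty$ and $p/n\to\infty$ for the dimension $p$, that the squared distance between the means is $O(p/n)$, and that the covariance eigenvalues are bounded, with their average bounded away from zero. These conditions are weaker than those of [3]. The last one is part of a standing condition of [3] which is not repeated in the statement of the theorem there. An example shows that it cannot be omitted.

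2020 *Mathematics Subject Classification.* Primary 62H30; Secondary 62H12, 62E20.

*Key words and phrases.* Euclidean distance rule, misclassification probability, shrinkage estimator.

## 1. Introduction

Suppose that an observation $\boldsymbol x$ comes from $\Pi_1:N_p(\boldsymbol\mu_1,\Sigma)$ or $\Pi_2:N_p(\boldsymbol\mu_2,\Sigma)$, where $\Sigma$ is positive definite. Independent training samples of sizes $N_1$ and $N_2$, also independent of $\boldsymbol x$, provide the sample means $\bar{\boldsymbol x}_1,\bar{\boldsymbol x}_2$ and the pooled unbiased covariance matrix $S$. We write

$$n=N_1+N_2-2,\quad r=\frac pn,\quad \boldsymbol\delta=\boldsymbol\mu_1-\boldsymbol\mu_2,\quad \boldsymbol d=\bar{\boldsymbol x}_1-\bar{\boldsymbol x}_2,\quad a_i=\frac{\operatorname{tr}\Sigma^i}{p},$$

and denote the largest eigenvalue of $\Sigma$ by $\lambda_1$.

When $p>n$, Fisher's rule is undefined because $S$ has no inverse. Xu et al. [14] replaced $S$ by the shrinkage estimator of Ledoit and Wolf [5]. For $p$ much larger than $n$, Hyodo et al. [3] used the version

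$$S^*=\frac{\hat\beta\hat a_1I+\hat\alpha S}{\hat\alpha+\hat\beta},\qquad \hat\alpha=\hat a_2-\hat a_1^2,\qquad \hat\beta=\frac{\hat a_2}{n}+r\hat a_1^2,$$

where

$$\hat a_1=\frac{\operatorname{tr}S}{p},\qquad \hat a_2=\frac{n^2}{(n-1)(n+2)p}\left\{\operatorname{tr}S^2-\frac{(\operatorname{tr}S)^2}{n}\right\}$$

are the estimators studied by Srivastava [10]. Their MLDA chooses $\Pi_1$ when

$$W^*=\boldsymbol d'S^{*-1}\left\{\boldsymbol x-\tfrac12(\bar{\boldsymbol x}_1+\bar{\boldsymbol x}_2)\right\}$$

is positive. (If $S^*$ is singular, $W^*$ may be given any value.) The EPMC to be approximated is $e(2|1)=\Pr(W^*\le0\mid\boldsymbol x\in\Pi_1)$. Put

$$u=\frac12\boldsymbol\delta'\boldsymbol\delta+\frac{N_1-N_2}{2N_1N_2}\,pa_1,\qquad v=\boldsymbol\delta'\Sigma\boldsymbol\delta+\frac{N_1+N_2}{N_1N_2}\,pa_2,\qquad \xi_0=-\frac{u}{\sqrt v}.$$

This is the constant $\xi_0$ of [3] after the normalizing powers of $p$ are cancelled. With $\Phi$ the standard normal distribution function, Theorem 1 of [3] asserts that

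$$|e(2|1)-\Phi(\xi_0)|\to0 \tag{1}$$

under the following assumptions:

- A1: $N_1,N_2,p\to\infty$, and $p^\gamma/n$ and $N_1/N_2$ have finite positive limits, where $\gamma\in(1/2,1)$.
- A2: $\lambda_1$ has a finite positive limit.
- A3: $\boldsymbol\delta'\boldsymbol\delta/p^{1-\gamma}$ has a finite positive limit.

A further condition is imposed in Section 1 of [3], and enters the proof through formulas (5), (9) and (10) there:

- C2: $a_1,\dots,a_4$ have finite positive limits.

We regard C2 as a hypothesis of that theorem. Some condition of this kind is unavoidable, since we shall show that A1–3 alone do not imply (1).

In this paper, (1) is proved in the following wider framework:

- B1: $n\to\infty$, $r\to\infty$, and $N_1/N_2$ is bounded away from $0$ and $\infty$.
- B2: $\lambda_1=O(1)$ and $\boldsymbol\delta'\boldsymbol\delta=O(r)$.
- B3: $\liminf a_1>0$.

Under A1, $r$ is of exact order $p^{1-\gamma}$. Hence A1–3 imply B1 and B2, while C2 implies B3.

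Several related rules have been analysed. Hyodo [2] treated a different ridge-type estimator with $n$ much smaller than $p$. Kubokawa et al. [4] and Wang and Jiang [11] treated ridge-type rules with $p$ and $n$ of the same order. For Euclidean distance rules, see Aoshima and Yata [1] and Watanabe et al. [12].

The only earlier proof of (1) known to us is the original one. It writes the conditional error as $\Phi(U/\sqrt V)$ and approximates $U/\sqrt V$, which typically diverges, to within $o_p(1)$. For this it uses nine Wishart moment identities of degree up to four, the means and variances of eight forms involving $S$, an expansion of $S^{*-1}\Sigma S^{*-1}$, and a limit theorem for the largest eigenvalue of a Wishart matrix.

We retain from [3] the idea of comparing $S^{*-1}$ with a multiple of $I$ and bounding the difference by quadratic forms in $S$. However, we apply it to $W^*$ itself, so that $V$ never has to be expanded. A scalar inequality and $E[S]=\Sigma$ then control the whole remainder. An elementary trace bound replaces the eigenvalue theorem, and spherical $\Sigma$ needs no separate treatment.

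Section 2 gives the required bounds for $S^*$, and Section 3 derives (1). Section 4, which is not needed for (1), shows that B3 cannot be omitted. Conclusions are stated in Section 5. The Appendix proves the two lemmas of Section 3 and the proposition of Section 4.

## 2. Asymptotic bounds for the estimator $S^*$

This section shows that $S^*$ is a positive multiple of $I+tS$ with $t$ small. By standard normal theory, $S$ is independent of $(\bar{\boldsymbol x}_1,\bar{\boldsymbol x}_2,\boldsymbol x)$, and $nS=YY'$, where the columns $\boldsymbol y_1,\dots,\boldsymbol y_n$ of $Y$ are independent $N_p(\boldsymbol 0,\Sigma)$ vectors. In particular, $p\hat a_1$ is the average of the $\boldsymbol y_i'\boldsymbol y_i$.

Let $M=Y'Y-p\hat a_1I_n$ and $R_i=\sum_{j\ne i}(\boldsymbol y_i'\boldsymbol y_j)^2$. Since $\operatorname{tr}M^2=n^2\operatorname{tr}S^2-n(\operatorname{tr}S)^2$, we have

$$(n-1)(n+2)p\,\hat a_2=\operatorname{tr}M^2=\sum_{i=1}^nR_i+\sum_{i=1}^n(\boldsymbol y_i'\boldsymbol y_i-p\hat a_1)^2. \tag{2}$$

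Thus $\hat a_2\ge0$, which gives $\hat\beta\ge r\hat a_1^2$ and $\hat\alpha+\hat\beta\ge(r-1)\hat a_1^2$. For $r>1$ we may therefore write, almost surely,

$$S^*=c\,(I+tS),\qquad c=\frac{\hat\beta\hat a_1}{\hat\alpha+\hat\beta}>0,\qquad t=\frac{\hat\alpha}{\hat\beta\hat a_1}. \tag{3}$$

The coefficient $t$ can be negative. Let $\mathcal E$ be the event that every eigenvalue of $tS$ is at least $-1/2$.

**Lemma 1.** *If* B1–3 *hold, then $t=O_p(r^{-1})$ and $\Pr(\mathcal E)\to1$.*

*Proof.* Note that $a_1^2\le a_2$ and $a_i\le\lambda_1^i$. By Lemma A.1, $\boldsymbol y_i'\boldsymbol y_i$ has mean $pa_1$ and variance $2pa_2$. Hence $\hat a_1=a_1+O_p((np)^{-1/2})$. Also, the last sum in (2) has mean $2(n-1)pa_2$, so it is $O_p(np)$.

Conditioning on $\boldsymbol y_i$ shows that $R_i$ is the product of $\boldsymbol y_i'\Sigma\boldsymbol y_i$ and an independent $\chi^2_{n-1}$ variable. By Lemma A.1 again,

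$$E[R_i]=(n-1)pa_2,\qquad \frac{\operatorname{Var}[R_i]}{(E[R_i])^2}=\left(1+\frac{2a_4}{pa_2^2}\right)\left(1+\frac2{n-1}\right)-1=O(n^{-1}).$$

The standard deviation of a sum is at most the sum of the standard deviations, so $\sum_iR_i=n(n-1)pa_2\{1+O_p(n^{-1/2})\}$. It follows from (2) that

$$\hat a_2=a_2+O_p(n^{-1/2}),\qquad \hat\alpha=(a_2-a_1^2)+O_p(n^{-1/2}).$$

Here $a_2-a_1^2$ is nonnegative and bounded. Moreover, $0<1/(\hat\beta\hat a_1)\le1/(r\hat a_1^3)=O_p(r^{-1})$ by B3. Therefore

$$t=O_p(r^{-1}),\qquad \max(-t,0)=O_p(r^{-1}n^{-1/2}).$$

The largest eigenvalue $\ell_1$ of $S$ is also that of $Y'Y/n=r\hat a_1I_n+M/n$. By (2),

$$\ell_1\le r\hat a_1+n^{-1}(\operatorname{tr}M^2)^{1/2}=O_p(r+\sqrt{nr}).$$

Consequently $\max(-t,0)\,\ell_1=O_p(n^{-1/2}+r^{-1/2})=o_p(1)$, and $\Pr(\mathcal E)\to1$. □

The bound for $\ell_1$ is a crude form of the trace bounds of Wolkowicz and Styan [13]. A sharper rate for $\hat a_2$ is known [10], but is not needed here.

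## 3. Asymptotic approximation of the EPMC

We now compare $W^*$ with the statistic of the Euclidean distance rule,

$$W_0=\boldsymbol d'\left\{\boldsymbol x-\tfrac12(\bar{\boldsymbol x}_1+\bar{\boldsymbol x}_2)\right\}.$$

**Lemma 2.** *If* B1–3 *hold and $\boldsymbol x\in\Pi_1$, then $cW^*=W_0+O_p(1)$.*

This error is small compared with $\sqrt v$, because B3 gives

$$\frac1v\le\frac{n+2}{4pa_1^2}=O(r^{-1}). \tag{4}$$

The behaviour of $W_0$ follows from a mean and variance calculation like that in Section 2 of [12].

**Lemma 3.** *If* B1–3 *hold and $\boldsymbol x\in\Pi_1$, then there is a variable $Z\sim N(0,1)$ such that*

$$W_0=u+\sqrt v\,Z+O_p(\sqrt{r/n}).$$

Both lemmas are proved in the Appendix. Together with (4), they yield

$$\frac{cW^*-u}{\sqrt v}=Z+R,\qquad R=O_p(r^{-1/2}+n^{-1/2})=o_p(1).$$

Since $c>0$, we have $e(2|1)=\Pr(Z+R\le\xi_0)$. The density of $Z$ is less than $1$, so for every $\varepsilon>0$, whatever the value of $\xi_0$,

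$$|e(2|1)-\Phi(\xi_0)|\le\varepsilon+\Pr(|R|>\varepsilon).$$

The last probability tends to zero and $\varepsilon$ is arbitrary. This establishes the following theorem.

**Theorem 1.** *If* B1–3 *hold, then*

$$|e(2|1)-\Phi(\xi_0)|\to0.$$

*In particular, this is true under the conditions* A1–3 *and* C2 *of* [3].

No restriction is placed on $\xi_0$. It may diverge, or it may stay bounded, as can happen when $N_1<N_2$ and the two terms of $u$ nearly cancel. Relabelling the populations gives the corresponding result for the other error probability $e(1|2)$.

## 4. Role of the condition on $a_1$

Assumption A2 bounds $a_1$ from above, but allows $a_1\to0$. In that case (1) can fail.

**Proposition 1.** *For each $\gamma\in(1/2,1)$, there is a sequence of models with $N_1=N_2$ and positive definite $\Sigma$ which satisfies* A1–3*, and for which*

$$a_1\to0,\qquad \Phi(\xi_0)\to0,\qquad \liminf e(2|1)>0.$$

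The example is constructed in the Appendix. Slightly fewer than $n$ coordinates carry almost all of its variance, and the estimated shrinkage is too weak to stabilize the inverse on these coordinates. This is an instance of the peaking of the error of Fisher's rule when the dimension is close to the sample size; see Raudys and Duin [9].

## 5. Conclusions

Under B1–3, a positive multiple of the MLDA statistic differs from the Euclidean distance statistic by $O_p(1)$, whereas the latter has normal fluctuations of order $\sqrt{p/n}$. The approximation of Hyodo et al. [3] follows from these two facts. Neither the restriction $\gamma>1/2$ nor a power relation between $n$ and $p$ is required. The condition $\liminf a_1>0$ cannot simply be removed. We have not determined how fast $a_1$ may tend to zero while (1) remains true.

## Appendix

We first record the moment formulas used for Theorem 1.

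**Lemma A.1.** *If $\boldsymbol g\sim N_p(\boldsymbol\theta,\Omega)$ and $H$ is a fixed symmetric matrix, then*

$$E[\boldsymbol g'H\boldsymbol g]=\boldsymbol\theta'H\boldsymbol\theta+\operatorname{tr}H\Omega,\qquad \operatorname{Var}[\boldsymbol g'H\boldsymbol g]=4\boldsymbol\theta'H\Omega H\boldsymbol\theta+2\operatorname{tr}\{(H\Omega)^2\}.$$

These follow by diagonalizing $\Omega^{1/2}H\Omega^{1/2}$; see Mathai and Provost [6] or Mathai et al. [7].

*Proof of Lemma 2.* Both statistics are unchanged by a common translation of all observations, so let $\boldsymbol\mu_1=\boldsymbol 0$. Let $\boldsymbol g$ be any of $\bar{\boldsymbol x}_1$, $\bar{\boldsymbol x}_2$ and $\boldsymbol d$. Then $\boldsymbol g\sim N_p(\boldsymbol\theta,s\Sigma)$ with $\boldsymbol\theta'\boldsymbol\theta=O(r)$ and $s=O(n^{-1})$. Lemma A.1 gives

$$E[\boldsymbol g'H\boldsymbol g]=O(r),\qquad \operatorname{Var}[\boldsymbol g'H\boldsymbol g]=O(r/n)\qquad\text{for }H=I,\ \Sigma. \tag{5}$$

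Since $S$ is independent of $\boldsymbol g$, we also have $E[\boldsymbol g'S\boldsymbol g]=E[\boldsymbol g'\Sigma\boldsymbol g]=O(r)$.

Put $B=I-(I+tS)^{-1}$ on $\mathcal E$, and $B=O$ otherwise. On $\mathcal E$, an eigenvector of $S$ with eigenvalue $\ell$ is an eigenvector of $B$ with eigenvalue $b=t\ell/(1+t\ell)$. From $t\ell\ge-1/2$ we get $|b|\le1$ and

$$b^2\le|b|\le2|t|\ell.$$

By Lemma 1 and Markov's inequality, it follows that

$$\max\{|\boldsymbol g'B\boldsymbol g|,\ \boldsymbol g'B^2\boldsymbol g\}\le2|t|\,\boldsymbol g'S\boldsymbol g=O_p(1). \tag{6}$$

On $\mathcal E$, formula (3) gives

$$W_0-cW^*=\boldsymbol d'B\boldsymbol x+\tfrac12(\bar{\boldsymbol x}_2'B\bar{\boldsymbol x}_2-\bar{\boldsymbol x}_1'B\bar{\boldsymbol x}_1).$$

Given the training samples, $\boldsymbol d'B\boldsymbol x$ is normal with mean zero and variance at most $\lambda_1\boldsymbol d'B^2\boldsymbol d$. So every term on the right is $O_p(1)$ by (6). As $\Pr(\mathcal E)\to1$, the lemma follows. □

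*Proof of Lemma 3.* Again let $\boldsymbol\mu_1=\boldsymbol 0$. The variable $Z=\boldsymbol d'\boldsymbol x/(\boldsymbol d'\Sigma\boldsymbol d)^{1/2}$ is $N(0,1)$ given $\boldsymbol d$, and hence unconditionally. We have

$$W_0=(\boldsymbol d'\Sigma\boldsymbol d)^{1/2}Z+\tfrac12(\bar{\boldsymbol x}_2'\bar{\boldsymbol x}_2-\bar{\boldsymbol x}_1'\bar{\boldsymbol x}_1).$$

The second term has mean $u$, so by (5) it equals $u+O_p(\sqrt{r/n})$. Similarly $\boldsymbol d'\Sigma\boldsymbol d$ has mean $v$, and (4) and (5) give

$$|(\boldsymbol d'\Sigma\boldsymbol d)^{1/2}-\sqrt v|\le|\boldsymbol d'\Sigma\boldsymbol d-v|/\sqrt v=O_p(n^{-1/2}).$$

These two estimates prove the lemma. □

The proof of Theorem 1 is now complete. The next lemma is used only for the counterexample.

**Lemma A.2.** *Let $G$ be an $n\times m$ matrix of independent $N(0,1)$ variables with $n\ge m+2$, and let $\boldsymbol z\sim N_m(\boldsymbol 0,I)$ be independent of $G$. Then*

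$$\frac{\boldsymbol z'\boldsymbol z}{\boldsymbol z'(G'G)^{-1}\boldsymbol z}\sim\chi^2_{n-m+1},\qquad E[\operatorname{tr}(G'G)^{-1}]=\frac m{n-m-1}.$$

See Section 3.2 of Muirhead [8].

*Proof of Proposition 1.* For large $p$, take $N_1=N_2=\lceil p^\gamma\rceil$, $k=\lceil n^2/p\rceil$ and $m=n-k$. Then $k\to\infty$, $m/n\to1$ and $m/(kr)\to1$. With $\boldsymbol e_1=(1,0,\dots,0)'$, let

$$\boldsymbol\mu_1=\sqrt r\,\boldsymbol e_1,\qquad \boldsymbol\mu_2=\boldsymbol 0,\qquad \Sigma=\operatorname{diag}(1,\ n^{-1}I_m,\ \eta I_{p-m-1}).$$

For any choice of $\eta=\eta_p\in(0,1/p]$, assumptions A1–3 hold and $a_1\le3/p$. Also $u=r/2$ and $v=r+O(n^{-1})$, so $\Phi(\xi_0)\to0$. We bound the error from below for $\eta=0$, and then pass to small positive $\eta$.

*The size of $t$.* Let $\eta=0$. Formulas (2) and (3) remain valid, with $Y'=(\boldsymbol h,\ n^{-1/2}G,\ O)$, where $G$ is as in Lemma A.2 and $\boldsymbol h\sim N_n(\boldsymbol 0,I)$ is independent of $G$. Put $T=\operatorname{tr}S$ and $q=p\hat a_2$. Then $T=2+o_p(1)$. From $\operatorname{tr}S^2\ge(\boldsymbol h'\boldsymbol h/n)^2$ we get $q\ge1-o_p(1)$. The fraction below is increasing in $q$, so

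$$t=np\,\frac{q-T^2/p}{(q+T^2)T}\ge np\left\{\frac1{10}-o_p(1)\right\}.$$

Thus $\mathcal F=\{t\ge np/11\}$ has probability tending to one. On $\mathcal F$, the matrix $A=(I+tS)^{-1}$ is positive definite.

*A lower bound for the error.* For $\boldsymbol x\in\Pi_1$, write $\boldsymbol d=\boldsymbol\delta+\boldsymbol\zeta$ and $\boldsymbol x-(\bar{\boldsymbol x}_1+\bar{\boldsymbol x}_2)/2=\boldsymbol\delta/2+\boldsymbol\omega$. The vectors $\boldsymbol\zeta$ and $\boldsymbol\omega$ are normal with mean zero, and $\boldsymbol\omega$ has covariance matrix $\{1+1/(2N_1)\}\Sigma$. Because $N_1=N_2$, the variables $\boldsymbol\zeta$, $\boldsymbol\omega$ and $S$ are independent. On $\mathcal F$,

$$cW^*=\boldsymbol\delta'A(\boldsymbol\delta/2+\boldsymbol\omega)+\boldsymbol\zeta'A(\boldsymbol\delta/2+\boldsymbol\omega).$$

Given $(S,\boldsymbol\omega)$, the second term is symmetric about zero. Hence, on $\mathcal F$,

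$$\Pr(W^*<0\mid S)\ge\tfrac12\Phi(-L/2),\qquad L=\frac{\boldsymbol\delta'A\boldsymbol\delta}{(\boldsymbol\delta'A\Sigma A\boldsymbol\delta)^{1/2}}. \tag{7}$$

*The size of $L$.* On $\mathcal F$, write $A\boldsymbol e_1=(w_1,\boldsymbol w_2',\boldsymbol 0')'$, where $w_1>0$. Rows $2,\dots,m+1$ of $(I+tS)A\boldsymbol e_1=\boldsymbol e_1$ give

$$n^{-1/2}\boldsymbol w_2=-w_1\boldsymbol f,\qquad \boldsymbol f=(\rho I+G'G)^{-1}G'\boldsymbol h,\qquad \rho=n^2/t\le11/r.$$

Therefore $L^2=r/(1+\boldsymbol f'\boldsymbol f)$. Let $\boldsymbol f_0=(G'G)^{-1}G'\boldsymbol h$. Since $\boldsymbol f_0=\{I+\rho(G'G)^{-1}\}\boldsymbol f$, we obtain on $\mathcal F$

$$L^2\le\frac{r}{\boldsymbol f_0'\boldsymbol f_0}\left\{1+\frac{11}{r}\operatorname{tr}(G'G)^{-1}\right\}^2. \tag{8}$$

Given $G$, the vector $\boldsymbol f_0$ is $N_m(\boldsymbol 0,(G'G)^{-1})$. By Lemma A.2, $\boldsymbol f_0'\boldsymbol f_0$ is distributed as a ratio $\chi^2_m/\chi^2_{k+1}$, so it equals $r\{1+o_p(1)\}$. The same lemma gives $\operatorname{tr}(G'G)^{-1}=O_p(r)$. The right side of (8) is thus $O_p(1)$, and there is a constant $K$ with $\Pr(\mathcal F\cap\{L\le K\})\ge1/2$ for all large $p$. By (7),

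$$\Pr(W^*<0,\ t>0)\ge\kappa,\qquad \kappa=\tfrac14\Phi(-K/2)>0. \tag{9}$$

*Positive $\eta$.* Fix a large $p$. Generate each observation as $\boldsymbol\mu_i+\Sigma^{1/2}\boldsymbol z$, using the same standard normal vectors for every $\eta$. On the event in (9), the matrix $S^*$ for $\eta=0$ is positive definite. So $W^*$ is continuous at $\eta=0$, and it remains negative for all sufficiently small $\eta$. Fatou's lemma gives $\liminf_{\eta\downarrow0}e(2|1)\ge\kappa$. We may therefore choose $\eta_p\in(0,1/p]$ with $e(2|1)\ge\kappa/2$. □
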